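# A SHARP LOSS THRESHOLD FOR SELECTING SRB MEASURES WITH JITTERED PHYSICS SUPERVISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Samplers for chaotic dynamics can be trained without stationary data by matching them to short evolutions of their own samples. However, every invariant measure is self-consistent, so a small loss need not identify the physical one. We study this selection problem for smooth flows on $\mathbb R^d$, with Gaussian jitter of size $\varepsilon\to0$ added to the targets and the loss measured in relative entropy. We prove that a compactly supported invariant measure is Sinai–Ruelle–Bowen (SRB) if and only if it is a limit of samplers that have loss $o(1/\log^2(1/\varepsilon))$ and whose rollouts reproduce its positive Lyapunov exponents. Neither hyperbolicity nor ergodicity is assumed. For an ergodic measure that is not SRB, the least attainable loss is asymptotic to $\frac{\pi^2}{2}(\lambda_*\Delta T/\log(1/\varepsilon))^2$. Here $\Delta T$ is the maximum evolution time, and $\lambda_*$ is the largest exponent outside the strong unstable directions along which the measure has a density. The lower bound in this formula requires either that the sampler also generate the corresponding tangent plane or that this plane be dominated on an attractor. On transitive hyperbolic attractors, the same rate is the sharp accuracy requirement for training with moving targets, provided the iterates remain in a compact part of the basin.

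## 1 INTRODUCTION

The long-time statistics of a chaotic flow are described by an invariant measure, but such a flow usually has infinitely many. Each unstable periodic orbit carries one, and others have samples that look chaotic while their averages are wrong. The measures expected to describe observations are the SRB measures, which have densities along unstable manifolds (Young, 2002).

The Invariant Measure Generator (IMG) of Anonymous (2026) trains a flow-matching sampler on its own outputs, advanced over short random durations. Its analysis bounds the failure of invariance by a velocity-matching loss. That paper leaves open which measure is selected and whether training converges as the targets change. It suggests that small perturbations might provide selection through stochastic stability. However, stochastic stability concerns exactly stationary laws, and a trained sampler is only approximately stationary. The question is therefore quantitative: how small must the loss be for a perturbation of size $\varepsilon$ to rule out the wrong measures?

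We answer this question for Gaussian jitter by computing how long an invariant measure survives perturbation. Individual trajectories separate after a time of about $\log(1/\varepsilon)/\lambda_1$, where $\lambda_1$ is the top Lyapunov exponent. A measure can survive longer, because a displacement along a direction in which it has a density only exchanges one typical trajectory for another. Its lifetime is $\log(1/\varepsilon)/\lambda_*$, where $\lambda_*$ is the largest remaining exponent. A lifetime of $n$ training steps then corresponds to a loss of $2\pi^2/n^2$.

The contributions are as follows. **(1)** We characterize SRB measures as the limits of samplers with loss $o(1/\log^2(1/\varepsilon))$ and correct positive exponents. **(2)** We find the exact asymptotic loss of every other ergodic measure, with a lower bound that holds for samplers of tangent planes or under domination. **(3)** We deduce a sharp convergence criterion for moving targets on hyperbolic attractors, and locate the threshold for the unweighted flow-matching loss up to logarithmic factors.

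## 2 RELATED WORK

Physics-supervised samplers replace stationary data by a stationarity condition. Tang et al. (2022) and Cai et al. (2026) use strong and weak forms of the Fokker–Planck equation, while IMG uses short evolutions. We ask what an approximate solution certifies when the noise is small.

Exactly stationary laws converge to the SRB measure on uniformly hyperbolic attractors (Kifer, 1988). Cowieson & Young (2005) relate the SRB property of zero-noise limits to the continuity of entropy and Lyapunov exponents. Our hypothesis on exponents follows their point of view. Catsigeras (2017) characterizes physical measures by a finite-time stability in which the horizon is fixed before the noise vanishes. Here the horizon grows as the noise vanishes, and stationarity is only approximate.

The closest quantitative result comes from quantum chaos. Following Vergini & Schneider (2005), Eswarathasan & Nonnenmacher (2017) construct quasimodes of width $C\hbar/|\log\hbar|$ on a hyperbolic periodic orbit with exponent $\lambda$, for any $C>\pi\lambda$. Our upper bound uses their idea of averaging up to the Ehrenfest time with an optimized window. In our setting, we treat all ergodic measures and prove a matching lower bound.

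The geometric arguments push volume forward along unstable disks, as in Pesin & Sinai (1982) and Alves et al. (2000). The expansion rate in Appendix B is a version of the effective hyperbolicity of Climenhaga et al. (2016). We treat finite-time shadowing as a boundary value problem, following Chow & Van Vleck (1994). Since shadowing trajectories can be nonphysical (Chandramoorthy & Wang, 2021), we must also control their distribution.

## 3 BACKGROUND

### 3.1 Invariant Measures and Lyapunov Exponents

Let $\Phi^t$ be the flow of a smooth vector field $F$ on $\mathbb R^d$. We assume that $F$, $DF$, and $D^2F$ are bounded, which can be arranged by modifying $F$ outside a large ball. Put $\Lambda=\sup\|DF\|$. Throughout, an *invariant measure* $\mu$ is a compactly supported, flow-invariant probability measure. Its Lyapunov exponents are $\lambda_1(x)\ge\dots\ge\lambda_d(x)$, with the conventions $\lambda_0=\infty$ and $\lambda_{d+1}=-\infty$. When $\lambda_k>\lambda_{k+1}$, the tangent space splits into the fast Oseledets $k$-plane $E^k(x)$ and a slow complement. We write $a^\pm=\max(\pm a,0)$ and use three standard facts.

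**(F1) Lyapunov norms** (Barreira & Pesin, 2007). For almost every $x$ and every $\delta>0$, there are inner-product norms at $\Phi^j(x)$, $j\ge0$, satisfying $|v|\le\|v\|_j\le C(x,\delta)e^{\delta j}|v|$. In these norms the Oseledets subspaces are orthogonal, and $D\Phi^1$ stretches vectors of exponent $\lambda$ by a factor in $[e^{\lambda-\delta},e^{\lambda+\delta}]$.

**(F2) Strong unstable leaves** (Ruelle, 1979). For almost every $x$ with $\lambda_k>\beta>\lambda_{k+1}^+$, the set
$$W^k(x)=\Big\{x':\limsup_{t\to\infty}t^{-1}\log|\Phi^{-t}(x')-\Phi^{-t}(x)|\le-\beta\Big\}$$
is a smooth immersed $k$-manifold tangent to $E^k(x)$. It does not depend on the choice of $\beta$ in this gap.

**(F3) Conditional measures** (Ledrappier & Young, 1985). There are measurable partitions whose atoms lie in these leaves and contain a leaf neighborhood of almost every point. The measure is *absolutely continuous along $W^k$* if its conditional measures on the atoms have densities with respect to leaf volume.

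Call a Borel set *thin* if its points satisfy (F2) and it meets every leaf $W^k$ in zero $k$-volume. If absolute continuity fails, some thin set has positive measure. Indeed, take the points that are interior to their atom and at which the conditional measure has infinite density. A leaf contains only countably many atoms with interior. If $\mu$ is ergodic, the union of the images of this set under $\Phi^t$, $t\in\mathbb Q$, is thin and has full measure.

We call $\mu$ an *SRB measure* if, for each $k\ge1$, its restriction to the points with exactly $k$ positive exponents is absolutely continuous along $W^k$. No condition is imposed where there is no positive exponent. This is equivalent to Pesin's entropy formula (Ledrappier & Young, 1985).

### 3.2 Flow Matching and Relative Entropy

For a law $q$ with finite second moment, draw $u_0\sim\mathcal N(0,I)$ and $u_1\sim q$ independently. Set $u_\tau=(1-\tau)u_0+\tau u_1$, and let $q_\tau$ be its law. The marginal velocity is $w^q_\tau(u)=\mathbb E[u_1-u_0\mid u_\tau=u]$ (Lipman et al., 2023). For two such laws, the mismatched estimation identity of Verdú (2010), at signal-to-noise ratio $\tau^2/(1-\tau)^2$, reads
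$$\mathrm{KL}(p_\tau\|q_\tau)=\int_0^\tau\frac{r}{1-r}\,\mathbb E_{p_r}|w^q_r-w^p_r|^2\,dr,\qquad0<\tau\le1.\tag{1}$$
Thus $\mathrm{KL}(p\|q)$ is the excess flow-matching loss of the velocity $w^q$ on targets from $p$, under the likelihood weighting $\tau/(1-\tau)$ (see also Song et al., 2021).

## 4 METHOD

We keep the random durations of IMG and add jitter to its targets. Write $\ell=\log(1/\varepsilon)$, and let $h=\Delta T/2$ be the mean duration. Limits are taken as $\varepsilon\to0$ unless stated otherwise, and convergence of laws is weak convergence.

### 4.1 Self-Consistency Loss with Jitter

Draw $s_j\sim\mathcal U(0,\Delta T)$ and $\xi_j\sim\mathcal N(0,I)$ independently, and set
$$X_j=\Phi^{s_j}(X_{j-1})+\varepsilon\xi_j .\tag{2}$$
Let $K_\varepsilon$ be the kernel of this chain. A sampler with law $q$ produces targets with law $K_\varepsilon q$. Define its loss and its residual by
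$$\mathcal L_\varepsilon(q)=\mathrm{KL}(K_\varepsilon q\,\|\,q),\qquad\mathcal R_\varepsilon(q)=\mathrm{TV}(K_\varepsilon q,q),\tag{3}$$
where $\mathrm{TV}(p,q)=\sup_A|p(A)-q(A)|$. Pinsker's inequality gives $\mathcal R_\varepsilon\le\sqrt{\mathcal L_\varepsilon/2}$.

A *rollout* from $q$ is the path $x(t)$ that starts at $X_0\sim q$, follows the flow, and jumps to $X_j$ at time $S_j=s_1+\dots+s_j$. Its finite-time exponents over a duration $T$ are $\chi_i=T^{-1}\log\sigma_i$, where $\sigma_1\ge\dots\ge\sigma_d$ are the singular values of $\partial x(T)/\partial X_0$. We say that $q_\varepsilon$ *reproduces the positive exponents* of $\mu$ if, for every integer $M\ge1$, rollouts from $q_\varepsilon$ of duration $M\ell$ satisfy
$$\mathbb E\,\chi_i^+\longrightarrow\int\lambda_i^+\,d\mu,\qquad1\le i\le d.\tag{4}$$

**Theorem 1 (Self-consistency characterizes SRB measures).** *For an invariant measure $\mu$, the following are equivalent.*

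*(i) The measure $\mu$ is SRB.*

*(ii) There are laws $q_\varepsilon\to\mu$ that reproduce the positive exponents of $\mu$ and satisfy $\ell^2\mathcal L_\varepsilon(q_\varepsilon)\to0$.*

*The implication from (ii) to (i) holds along any sequence $\varepsilon\to0$, and with the weaker condition $\ell\,\mathcal R_\varepsilon(q_\varepsilon)\to0$.*

Appendix C gives the proof. Section 5 shows that condition (4) cannot be dropped.

### 4.2 The Loss of a Non-SRB Measure

Let $\mu$ be ergodic. Let $k_0$ be the largest index $k$ such that $\lambda_k>\lambda_{k+1}^+$ and $\mu$ is absolutely continuous along $W^k$, with $k_0=0$ if there is none. Define the *critical exponent*
$$\lambda_*=\lambda_{k_0+1}^+.\tag{5}$$
It vanishes exactly when $\mu$ is SRB. For an equilibrium or periodic orbit it equals $\lambda_1^+$. If $\lambda_*>0$, let $k_*$ be the largest index with $\lambda_{k_*}=\lambda_*$. By the maximality of $k_0$, the measure is not absolutely continuous along $W^{k_*}$.

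The flow lifts to pairs of a state and a tangent plane by $\widehat\Phi^t(x,V)=(\Phi^t(x),D\Phi^t(x)V)$. The chain (2) lifts in the same way, with jitter applied only to the state. A *lifted sampler* is a law on pairs with $\dim V=k_*$, and its loss and residual are given by (3) for the lifted chain. Let $\widehat\mu$ be the law of $(x,E^{k_*}(x))$ under $\mu$.

An *attractor* is a compact, asymptotically stable invariant set. A continuous invariant splitting $E\oplus E'$ over it is *dominated* if $\|D\Phi^t|_{E'}\|\,\|(D\Phi^t|_E)^{-1}\|\le Ce^{-ct}$ for some $C,c>0$ and all $t\ge0$.

**Theorem 2 (Exact asymptotic loss).** *Let $\mu$ be ergodic with $\lambda_*>0$. Consider the identities*
$$\inf\ \liminf_{\varepsilon\to0}\ \ell^2\mathcal L_\varepsilon(q_\varepsilon)=\frac{\pi^2}{2}\,\lambda_*^2\,\Delta T^2,\qquad\inf\ \liminf_{\varepsilon\to0}\ \ell\,\mathcal R_\varepsilon(q_\varepsilon)=\frac{\lambda_*\Delta T}{2}.\tag{6}$$

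*(a) Both hold when the infimum is over families of lifted samplers converging to $\widehat\mu$.*

*(b) Both hold over families of state samplers converging to $\mu$ if $\mu$ is carried by an attractor with a dominated splitting of $\dim E=k_*$.*

*(c) Without domination, each constant in (6) still bounds the corresponding limit superior for some family of state samplers converging to $\mu$.*

Appendix D gives the proof. The constants involve neither the state dimension nor the entropy of $\mu$. For example, on a hyperbolic attractor with one unstable direction, (6) holds with $\lambda_*=\lambda_1(\mu)$ for every ergodic non-SRB measure, however close it is to an SRB measure.

### 4.3 The Lifetime of an Invariant Measure

Both theorems rest on estimates for perturbed flows. A *$\kappa$-perturbation* is a family of $C^2$ diffeomorphisms $\Psi^{t,t'}$, $0\le t\le t'$, measurable in time, with $\Psi^{t',t''}\circ\Psi^{t,t'}=\Psi^{t,t''}$. We require, whenever $t'-t\le L$, that
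$$\|D\Psi^{t,t'}\|,\ \|(D\Psi^{t,t'})^{-1}\|,\ \|D^2\Psi^{t,t'}\|\le B_L,\qquad\|\Psi^{t,t'}-\Phi^{t'-t}\|_{C^1}\le B_L\kappa,\tag{7}$$
where the constants $B_L$ are fixed.

By Grönwall's inequality, interrupting the flow with translations of total length $\kappa$ gives a $\kappa$-perturbation. With probability tending to one, a rollout of duration $O(\ell)$ has at most $\ell^2$ jumps, each of length at most $\varepsilon\ell$. Conditionally on its durations and jitter, it then follows a $\kappa$-perturbation with $\kappa=\varepsilon\ell^3$, so that $\log(1/\kappa)\sim\ell$. We use this reduction throughout.

**Proposition 3 (Survival).** *Let $\beta>0$ and $k\ge0$, and let $\mu$ be invariant with $\lambda_k>\beta>\lambda_{k+1}$ almost everywhere. If $k\ge1$, assume that $\mu$ is absolutely continuous along $W^k$. Fix $\eta\in(0,1)$ and put $T=(1-\eta)\log(1/\kappa)/\beta$. For each $\kappa$-perturbation there are random states $X$ and $X'$, both with law $\mu$, such that*
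$$\sup_{t\le T}|\Psi^{0,t}(X')-\Phi^t(X)|\le\kappa^{\eta/2}$$
*with probability tending to one as $\kappa\to0$, uniformly over the perturbations.*

A *Gaussian trajectory* is the lift $y(t)=(x(t),V(t))$ of a trajectory of a $\kappa$-perturbation, with $x(0)\sim\mathcal N(x_0,\varepsilon^2I)$ and deterministic $x_0$ and $V(0)$. A lifted rollout is of this form from time $S_1$ onward, conditionally on everything except $\xi_1$.

**Proposition 4 (Escape).** *Let $\mu$ be ergodic with $\lambda_*>0$. Fix $\eta\in(0,1)$ and put $T=(1+\eta)\ell/\lambda_*$. There is $\delta\in(0,1)$ such that, for every $\delta'>0$, some open set $O$ with $\widehat\mu(O)>1-\delta'$ has the following property. For all small $\varepsilon$ and $\kappa$, every Gaussian trajectory with $\dim V=k_*$ satisfies*
$$\mathbb P\Big(\int_0^T\mathbf 1\{y(t)\notin O\}\,dt\le\delta T\Big)\le\delta'.$$

Appendices A and B give the proofs. With $k=k_0$ and $\beta$ slightly larger than $\lambda_*$, the two propositions identify $\ell/\lambda_*$ as the lifetime.

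## 5 RESULTS

We now apply the analysis to changing targets and to the unweighted objective, and then examine the hypotheses. The corollaries are proved in Appendix E.

### 5.1 Training with Moving Targets

Consider training in rounds, with the model $q^{j+1}$ fitted to frozen targets from $K_\varepsilon q^j$. We allow arbitrary fitting errors of a given size.

**Corollary 5 (Convergence to the physical measure).** *Let $\mathcal A$ be a transitive uniformly hyperbolic attractor with at least one unstable direction, and let $\mu_{\rm phys}$ be its unique SRB measure (Bowen & Ruelle, 1975). Let $Q$ be a compact neighborhood of $\mathcal A$ in its basin. There is a constant $C$ with the following property. If, for each $\varepsilon$, the laws $q^0,q^1,\dots$ satisfy*
$$\inf_jq^j(Q)\to1,\qquad\ell^2\sup_j\mathrm{KL}(K_\varepsilon q^j\,\|\,q^{j+1})\to0,$$
*then $q^N\to\mu_{\rm phys}$ uniformly over $N\ge C\ell$. For every $c>0$, this conclusion can fail if errors of size $c/\ell^2$ are allowed.*

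### 5.2 The Unweighted Loss

IMG draws the generative time uniformly. For a sampler with finite second moment, the corresponding excess loss with jitter is
$$\mathcal L^{\rm unif}_\varepsilon(q)=\int_0^1\mathbb E_{(K_\varepsilon q)_\tau}\big|w^q_\tau-w^{K_\varepsilon q}_\tau\big|^2\,d\tau .$$

**Corollary 6 (Threshold without weighting).** *Every invariant measure is a limit of laws with $\mathcal L^{\rm unif}_\varepsilon=O(\varepsilon)$. The implication from (ii) to (i) in Theorem 1 remains true when the loss condition is replaced by $\mathcal L^{\rm unif}_\varepsilon(q_\varepsilon)=o(\varepsilon/\ell^3)$.*

Likelihood weighting thus changes the loss value needed for selection from roughly $\varepsilon$ to $1/\log^2(1/\varepsilon)$.

**The role of the hypotheses.** Without jitter, every invariant measure has zero loss. Some control of tangent directions is also necessary. Consider the classical planar figure-eight attractor, formed by a dissipative saddle and two homoclinic loops. Its only invariant measure is the point mass at the saddle, which is not SRB. Rollouts from the saddle stay in any given neighborhood of the attractor for $n=\lceil\ell^2\rceil$ steps with probability tending to one. Lemma C.1 therefore gives samplers with loss $O(\ell^{-4})$ that concentrate on the attractor. Their limits are fixed by $K_0$, hence invariant (Appendix E), and so equal this point mass. Therefore neither condition (4) nor the domination in Theorem 2(b) can simply be removed.

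## 6 CONCLUSION

With jitter of size $\varepsilon$ and a relative-entropy loss, selection occurs at the scale $1/\log^2(1/\varepsilon)$. Below this scale, the compactly supported limits of samplers with correct positive exponents are exactly the SRB measures. At this scale, every other ergodic measure becomes attainable. For lifted samplers or under domination, one Lyapunov exponent determines the least loss at which it appears.

## 7 LIMITATIONS AND FUTURE WORK

The results are asymptotic at fixed dimension and give no rate in $\varepsilon$. They assume explicit jitter, which the IMG experiments do not use, and whether network error plays the same role remains open. The theorems concern laws. They do not show that an optimizer reaches a given loss, and (1) identifies relative entropy with a training loss only when the network is the marginal velocity of the law it generates. Theorem 1 does not assert that an SRB measure exists, nor does it choose among several. An SRB measure need not be physical if it is non-ergodic or has zero exponents outside the flow direction. The analogue of (6) for non-ergodic measures is also open.

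## A PROOF OF PROPOSITION 3

*Proof.* We move each initial state along its leaf so that its perturbed trajectory shadows the original true trajectory. We then show that this displacement nearly preserves the measure.

By (F3), $\mu$ is a mixture of measures $\gamma_\sharp(p\,dz)$. Here $\Omega\subset\mathbb R^k$ is a ball, $\gamma$ smoothly embeds its closure into a leaf, and $p$ is a probability density on $\Omega$. For $k=0$, the set $\Omega$ is a point. The least failure probability over couplings is an optimal transport cost, so it is convex under mixtures (Villani, 2009, Theorem 4.8). By dominated convergence along an arbitrary sequence of perturbations, it suffices to treat one such measure, for which almost every point satisfies (F1) and (F2).

**Part 1: A linear boundary value problem.** Put $n=\lceil T\rceil$. For $z\in\Omega$, write $x_j=\Phi^j(\gamma(z))$ and $A_j=D\Phi^1(x_j)$. Let $\Pi$ be a uniformly random $k\times d$ matrix with orthonormal rows. For a fixed $k$-plane $E$, the probability that $\|(\Pi|_E)^{-1}\|>n$ tends to zero and does not depend on $E$. By Fubini's theorem, we can fix one $\Pi$, depending on $\kappa$, such that $\|(\Pi|_{E^k(x_n)})^{-1}\|\le n$ with $p$-probability tending to one.

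For $w\in\mathbb R^k$ and $e=(e_1,\dots,e_n)\in(\mathbb R^d)^n$, define
$$\mathcal J_z(w,e)=\big((e_j-A_{j-1}e_{j-1})_{1\le j\le n},\ \Pi e_n\big),\qquad e_0=D\gamma(z)w.$$
Use weighted maximum norms on the domain and range. Give $w$ weight one, each entry with index $j$ weight $e^{-\beta j}$, and the last entry of the range weight $e^{-\beta n}$.

Take $\delta<\eta\beta/20$ in (F1), small enough that $\lambda_k-\delta>\beta>\lambda_{k+1}+\delta$. To invert $\mathcal J_z$, first solve for the slow components forward in time. They start from zero because $e_0\in E^k(x_0)$. The last equation then determines the fast component of $e_n$, and we solve for the fast components backward. Both recursions contract in the norms $e^{-\beta j}\|\cdot\|_j$. Converting to Euclidean norms gives $\|\mathcal J_z^{-1}\|\le C(z)n^2e^{2\delta n}$. Consequently, the open set
$$\Omega_\kappa=\{z\in\Omega:\|\mathcal J_z^{-1}\|<\kappa^{-\eta/8},\ \operatorname{dist}(z,\partial\Omega)>\kappa^{\eta/2}\}$$
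has $p$-probability tending to one.

**Part 2: An injective shadowing map.** For $z\in\Omega_\kappa$, put $x_0'=\gamma(z+w)$ and $x_j'=x_j+e_j$ for $j\ge1$. Define
$$\mathcal F_z(w,e)=\big((x_j'-\Psi^{j-1,j}(x_{j-1}'))_{1\le j\le n},\ \Pi e_n\big).$$
Consider the convex box on which $|w|,|e_j|\le\kappa^{\eta/2}$. By (7), each block of $D\mathcal F_z-\mathcal J_z$ is $O(\kappa^{\eta/2})$ there, and its nonzero blocks only connect index $j-1$ to index $j$. Hence, for small $\kappa$,
$$\|\mathcal J_z^{-1}D\mathcal F_z-I\|\le\kappa^{\eta/4}\ \text{ on the box},\qquad\|\mathcal J_z^{-1}\mathcal F_z(0)\|\le C\kappa^{1-\eta/8}.\tag{8}$$
In particular, $\mathcal F_z$ is injective on the box. The map $I-\mathcal J_z^{-1}\mathcal F_z$ contracts the weighted ball of radius $\kappa^{1-\eta/4}$ into itself. This ball lies in the box, since its entries have size $O(\kappa^{3\eta/4})$. Thus $\mathcal F_z$ has a zero $(w,e)$ in the ball, with $C^1$ dependence on $z$.

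Set $H(z)=z+w$. The perturbed trajectory of $\gamma(H(z))$ stays within $O(\kappa^{3\eta/4})$ of the true trajectory of $\gamma(z)$ until time $n$, and
$$\Pi\Psi^{0,n}(\gamma(H(z)))=\Pi\Phi^n(\gamma(z)).\tag{9}$$
Suppose that $H(z)=H(z')$. The true trajectories of $\gamma(z)$ and $\gamma(z')$ are then $O(\kappa^{3\eta/4})$-close, and their endpoints have the same image under $\Pi$. Both give zeros in the box of the map $\mathcal F_z$ formed with the unperturbed flow. That map is also injective, so $z=z'$.

**Part 3: The shadowing map nearly preserves the measure.** Eliminating $e_1,\dots,e_n$ from $\mathcal J_z$ leaves the Schur complement $\Pi D\Phi^nD\gamma(z)$, and the eliminated block has determinant one. The same computation applies to $D\mathcal F_z$ at its zero. Differentiating (9) therefore gives
$$\det DH(z)=\det(\mathcal J_z^{-1}D\mathcal F_z)^{-1}=1+O(n\kappa^{\eta/4}),$$
because, by (8), all $k+dn$ eigenvalues lie within $\kappa^{\eta/4}$ of one. Since $H$ is injective,
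$$\big\|H_\sharp(p\mathbf 1_{\Omega_\kappa})-p\mathbf 1_{H(\Omega_\kappa)}\big\|_{L^1}=\int_{\Omega_\kappa}\big|p(z)-p(H(z))\det DH(z)\big|\,dz\longrightarrow0.$$
The limit holds for continuous compactly supported $p$ because $H$ is uniformly close to the identity. It extends to all $p$ by approximation in $L^1$. The first measure has mass tending to one. Thus, for $z\sim p$, there is $z'\sim p$ equal to $H(z)$ with probability tending to one. Take $X=\gamma(z)$ and $X'=\gamma(z')$. □

### A.1 Tangent directions along shadowed trajectories

**Lemma A.1.** *Let $x$ satisfy (F1), and fix $c,M>0$. Suppose that $\|A_j'-D\Phi^1(\Phi^j(x))\|\le\varepsilon^c$ for $0\le j<n$, where $n\to\infty$ and $n\le M\ell$. Put $A'=A_{n-1}'\cdots A_0'$. Then $n^{-1}\log\sigma_i(A')\to\lambda_i(x)$ for all $i$. If $\lambda_i>\lambda_{i+1}$ and $V$ is a fixed $i$-plane transverse to the slow subspace, the angle between $A'V$ and $E^i(\Phi^n(x))$ tends to zero. Both limits are uniform in the matrices.*

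*Proof.* In the norms (F1), the perturbations have size $\zeta=O(\varepsilon^{c-\delta M})$. Fix a gap index $i$ and put $a=\lambda_i-\lambda_{i+1}-2\delta$. Write the image of $V$ at time $j$ as a graph over the fast subspace, with slope $v_j$ in these norms. While $\zeta(1+v_j)$ is small,
$$v_{j+1}\le e^{-a}v_j+C\zeta(1+v_j)^2.$$
By induction, $v_j\le e^{-aj}v_0+O(\zeta)$. The Euclidean slope at time $n$ is at most $Ce^{\delta n}v_n$, which tends to zero when $\delta<a$ and $2\delta M<c$.

For $V=E^i(x)$ the slopes stay $O(\zeta)$, so fast components grow by at least $e^{\lambda_i-2\delta}$ per step. Hence $\sigma_i(A')\ge C^{-1}e^{(\lambda_i-3\delta)n}$ at every gap index, including $i=d$. It follows that $\liminf n^{-1}\log\sigma_i\ge\lambda_i$ for all $i$. Comparing determinants shows that the sum of these quantities converges to $\sum_i\lambda_i$, so each converges. □

## B PROOF OF PROPOSITION 4

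The initial Gaussian spreads probability smoothly over disks of size $\varepsilon$. We show that a disk which has grown to a fixed size has little volume near a thin set. This bounds the time that a trajectory can spend near such a set.

**Part 1: Growth of disks.** For an invertible matrix $A$ and a $k$-plane $V$, let $m$ be the least singular value of $A|_V$. Let $b=\|P_{(AV)^\perp}A\|$, where $P$ denotes orthogonal projection. Put $\alpha(A,V)=m^2/\max(m,b)$.

Given $0<\rho\le\theta$, a *$\rho$-disk at $(x,V)$* is a graph
$$\{x+v+\psi(v):v\in V,\ |v|\le\theta\rho\},$$
where $\psi$ takes values in $V^\perp$ and satisfies $\psi(0)=0$, $D\psi(0)=0$, and $\|D^2\psi\|\le1/\rho$.

**Lemma B.1.** *For each $B\ge1$ there are $\theta\in(0,1/10)$ and $C$ with the following property. Let $f$ be a diffeomorphism with $\|Df\|,\|(Df)^{-1}\|,\|D^2f\|\le B$. Let $\mathcal D$ be a $\rho$-disk at $(x,V)$, and put $\alpha=\alpha(Df(x),V)$. Then $f(\mathcal D)$ contains a $\rho'$-disk at $(f(x),Df(x)V)$ for every $\rho'\le\min(\theta,\alpha\rho/2)$. Moreover, $f^{-1}$ is $(2/\alpha)$-Lipschitz on $f(\mathcal D)$, and the logarithm of the volume Jacobian of $f|_{\mathcal D}$ is $(C/\rho)$-Lipschitz.*

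*Proof.* Implicit constants depend only on $B$ and $d$. Put $A=Df(x)$ and write $f(x+v+\psi(v))-f(x)=f_1(v)+f_2(v)$ in $AV\oplus(AV)^\perp$. Since $\|D\psi\|\le\theta$ and $\rho\le\theta$,
$$Df_1=A|_V+O(\theta),\quad Df_2=O(\theta),\quad D^2f_1=O(1/\rho),\quad\|D^2f_2\|\le(b+O(\theta))/\rho.$$
We have $m\ge1/B$. For small $\theta$, the map $f_1$ therefore expands distances by at least $0.9m$ and covers the ball of radius $0.9m\theta\rho$. As $\alpha\le m$, this gives the required radius and the Lipschitz bound for $f^{-1}$. The new graph $\psi'=f_2\circ f_1^{-1}$ satisfies
$$\|D^2\psi'\|\le(0.9m)^{-2}\|D^2f_2-D\psi'\,D^2f_1\|\le\frac{b+O(\theta)}{0.81\,m^2\rho}\le\frac2{\alpha\rho}.$$
Finally, the tangent plane of $\mathcal D$ is $O(1/\rho)$-Lipschitz, which gives the Jacobian bound. □

For a block length $L\ge3$, define
$$g_L(x,V)=L^{-1}\log\big(\alpha(D\Phi^L(x),V)/8\big).$$
This function is uniformly continuous, and $|g_L|\le3\Lambda+1$. Take $\theta$ from Lemma B.1 with $B=B_L$. Along a Gaussian trajectory, define a scale by
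$$\rho(t)=\frac{\varepsilon}{4B_L^3}\quad(0\le t<L),\qquad\rho(t+L)=\min\big\{\theta,\ e^{Lg_L(y(t))}\rho(t)\big\}.\tag{10}$$
Call $t$ a *full time* if $\rho(t)=\theta$. A full time satisfies $t\ge c\ell$ for some constant $c>0$.

For small $\kappa$, (7) shows that the value of $\alpha$ for $\Psi^{t,t+L}$ at $y(t)$ is at least $4e^{Lg_L(y(t))}$. Start from the flat $\varepsilon$-disk at $y(0)$ and apply Lemma B.1, first to a partial block and then to whole blocks. This gives $\rho(t)$-disks $\mathcal D(t)$ at $y(t)$ with $\mathcal D(t+L)\subset\Psi^{t,t+L}(\mathcal D(t))$. The inverse block map has Lipschitz constant at most
$$\tfrac12e^{-Lg_L(y(t))}\le\frac{\rho(t)}{2\rho(t+L)}\tag{11}$$
on $\mathcal D(t+L)$.

The preimage of $\mathcal D(t)$ under $p$ blocks thus has diameter at most $2^{-p}\rho(t-pL)$. Summing the Jacobian bounds, we find that the volume distortion of $\Psi^{0,t}$ on the preimage of $\mathcal D(t)$ is bounded independently of $t$ and $\varepsilon$. At a full time, this preimage has diameter $O(\varepsilon2^{-c\ell/L})$. If $|x(0)-x_0|\le\varepsilon\ell$, the initial Gaussian density also varies by a bounded factor on it.

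**Part 2: Thin sets are rarely approached at full times.** Fix $\beta>0$. Call a compact set $\widehat Z$ of pairs $(x,V)$ *admissible* if its projection $Z$ is thin, lies in $\{\lambda_k>\beta>\lambda_{k+1}^+\}$, and
$$\frac1p\sum_{i=1}^pg_L(\widehat\Phi^{-iL}(y))>\beta\qquad\text{for all }y\in\widehat Z,\ p\ge1.\tag{12}$$

**Lemma B.2.** *Let $\widehat Z$ be admissible and $\zeta>0$. There is an open set $O\supset\widehat Z$ such that, for all small $\varepsilon$ and $\kappa$, every Gaussian trajectory satisfies $\mathbb P(y(t)\in O\text{ and }t\text{ is full})\le\zeta$ for every $t$.*

*Proof.* Let $O_r$ and $Z_r$ be the open $r$-neighborhoods of $\widehat Z$ and $Z$. We first claim that
$$\operatorname{vol}_k(\mathcal D(t)\cap Z_r)\to0\qquad\text{as }r,\varepsilon,\kappa\to0,\tag{13}$$
uniformly over trajectories and full times with $y(t)\in O_r$.

Suppose not. By Arzelà–Ascoli, a sequence of offending disks converges in $C^1$ to a disk $\mathcal D$ at some $(x,V)\in\widehat Z$. By the reverse Fatou lemma, $\operatorname{vol}_k(\mathcal D\cap Z)>0$. The full times tend to infinity. For each fixed $p$, we can therefore pass to the limit in (11) over the last $p$ blocks. With (12), this gives $\operatorname{diam}\Phi^{-pL}(\mathcal D)\le e^{-\beta pL}$. By (F2), $\mathcal D\subset W^k(x)$, which contradicts thinness. This proves (13).

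Now condition $x(0)$ on an affine plane parallel to $V(0)$. Let $\mathcal M$ be the image of this plane under $\Psi^{0,t}$, and let $\nu$ be the conditional law of $x(t)$. Let $\mathcal E\subset\mathcal M$ consist of the endpoints for which $t$ is full, $y(t)\in O_r$, and $|x(0)-x_0|\le\varepsilon\ell$.

Each $x\in\mathcal E$ is the center of a $\theta$-disk $\mathcal D_x\subset\mathcal M$ on which the density of $\nu$ varies by a bounded factor. This disk contains the intrinsic ball of radius $\theta^2$ around $x$. Choose a maximal $\theta^2$-separated subset $\{x_i\}$ of $\mathcal E$ in the intrinsic metric. The disks $\mathcal D_{x_i}$ cover $\mathcal E$. The intrinsic balls $\mathcal B_i$ of radius $\theta^2/2$ around these points are disjoint and have volume bounded below. Hence
$$\nu(\mathcal E)\le\sum_i\nu(\mathcal D_{x_i}\cap Z_r)\le C\sup_i\operatorname{vol}_k(\mathcal D_{x_i}\cap Z_r)\sum_i\nu(\mathcal B_i).$$
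By (13), this is at most $\zeta/2$ for small $r$, $\varepsilon$, and $\kappa$. Average over the affine planes and note that $\mathbb P(|x(0)-x_0|>\varepsilon\ell)\to0$. □

**Part 3: A bound on the time spent near a thin set.** By (12) with $p=1$, we can shrink $O$ so that $y(t)\in O$ implies $g_L(y(t-L))>\beta$ for $t\ge L$ and small $\kappa$. The increment $\log\rho(t)-\log\rho(t-L)$ is nonnegative when $t$ is full. Otherwise it equals $Lg_L(y(t-L))$. Along each residue class modulo $L$, these increments sum to at most $\ell+C$. Integrating over the residue classes gives
$$\boxed{\ \beta\int_0^T\mathbf 1_O(y(t))\,dt\le\ell+C+\int_0^Tg_L^-(y(t))\,dt+\beta R,\qquad\mathbb ER\le\zeta T.\ }\tag{14}$$
Here $R$ is the Lebesgue measure of the set of full times $t\le T$ with $y(t)\in O$, and $C$ does not depend on $\varepsilon$ or $T$.

**Part 4: Admissible sets exist.** Let $\widehat\nu$ be a finite, compactly supported, $\widehat\Phi$-invariant measure with projection $\nu$. By Oseledets' theorem, the exponents on $V$ and on $\mathbb R^d/V$ together form the Lyapunov spectrum. Call $\widehat\nu$ *aligned* if the exponents on $V$ are $\lambda_1,\dots,\lambda_k$ almost everywhere. In that case $m$ and $b$ have growth rates $\lambda_k$ and $\lambda_{k+1}$, so
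$$g_L\to\lambda_k\quad\text{in }L^1(\widehat\nu)\text{ as }L\to\infty.\tag{15}$$
Let $\Sigma\subset\{\lambda_k>\beta>\lambda_{k+1}^+\}$ be thin. Apply the maximal ergodic inequality for $\widehat\Phi^{-L}$ to $|g_L-\lambda_k|$. It shows that the points above $\Sigma$ which violate (12) have measure tending to zero. By inner regularity, there are admissible sets with
$$\widehat\nu(\widehat Z_L)\to\nu(\Sigma)\quad\text{as }L\to\infty.\tag{16}$$

*Proof of Proposition 4.* Take $k=k_*$. The measure $\widehat\mu$ is aligned, and some thin set has full $\mu$-measure. Choose $\beta\in(\lambda_{k+1}^+,\lambda_*)$ with $\beta T\ge(1+\eta/2)\ell$. Choose $\delta$ so that $(\beta+3\Lambda+1)\delta T\le\eta\ell/8$. Neither choice depends on $\varepsilon$ or $\delta'$.

By (15) and (16), $\widehat\mu(\widehat Z_L\cap\{g_L>0\})>1-\delta'$ for large $L$. Take the set $O$ in (14) and intersect it with $\{g_L>0\}$. If the trajectory spends time at most $\delta T$ outside this set, then
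$$\beta(1-\delta)T\le\ell+C+(3\Lambda+1)\delta T+\beta R.$$
For small $\varepsilon$, this forces $\beta R\ge\eta\ell/4$. By Markov's inequality, that event has probability at most $\delta'$ when $\zeta$ is chosen small enough. □

## C PROOF OF THEOREM 1

We first turn a long lifetime into a small loss.

**Lemma C.1.** *Let $K$ be a Markov kernel and $\nu$ a probability measure. Let $(a_j)_{j\ge1}$ be the probability weights with $a_j\propto\sin^2(\pi j/(n+1))$ for $j\le n$ and $a_j=2^{n-j}a_n$ for $j>n$. Then $\sum_{j>n}a_j=O(n^{-3})$, and $q=\sum_ja_jK^j\nu$ satisfies*
$$\mathrm{KL}(Kq\|q)\le(2\pi^2+o(1))/n^2\qquad\text{as }n\to\infty,$$
*uniformly in $K$ and $\nu$. Uniform weights on $\{1,\dots,n\}$ give $\mathrm{TV}(Kq,q)\le1/n$.*

*Proof.* Applying $K$ shifts the weights, which gives the total variation bound. By data processing,
$$\mathrm{KL}(Kq\|q)\le\sum_ja_j\log\frac{a_j}{a_{j+1}}=a_1+\sum_j\Big(a_j\log\frac{a_j}{a_{j+1}}-a_j+a_{j+1}\Big).$$
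The term $a_1$ and the terms with $j\ge n$ contribute $O(n^{-3})$. Consecutive weights have ratio in $[1/4,4]$, so each other summand is $O((\sqrt{a_{j+1}}-\sqrt{a_j})^2)=O(n^{-3})$. When $j/n$ stays in a compact subset of $(0,1)$, the summand is
$$2(\sqrt{a_{j+1}}-\sqrt{a_j})^2+o(n^{-3})=4\pi^2n^{-3}\cos^2(\pi j/n)+o(n^{-3}).$$
Summing proves the bound. □

*Proof of Theorem 1.* **Part 1: SRB measures have samplers below the threshold.** Fix $M$. Split $\mu$ into countably many invariant pieces, each with a constant number $k$ of positive exponents and with $\lambda_k>\beta$ for some $\beta\in(0,1/(4M))$. Apply Proposition 3 to each piece with $\eta=1/2$. A rollout from $\mu$ then stays within $\varepsilon^{1/5}$ of a true trajectory with stationary law $\mu$ until time $M\ell$, with probability tending to one. This holds for every $M$.

Fix $A\ge1$ and put $n=\lceil A\ell\rceil$. It follows that $K_\varepsilon^j\mu\to\mu$ uniformly over $j\le n$. Apply Lemma A.1 to the segment of the true trajectory that starts at time $S_j$, whose initial point has law $\mu$. Since $|\chi_i|\le\Lambda$, rollouts from $K_\varepsilon^j\mu$ satisfy (4), again uniformly over $j\le n$.

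The mixture of Lemma C.1 therefore converges to $\mu$, satisfies (4), and has $\limsup\ell^2\mathcal L_\varepsilon\le2\pi^2/A^2$. Letting $A\to\infty$ sufficiently slowly as $\varepsilon\to0$ gives (ii).

**Part 2: Correct exponents align the tangent planes.** Suppose that $q_\varepsilon\to\mu$, that $\ell\,\mathcal R_\varepsilon(q_\varepsilon)\to0$, and that (4) holds. If $\mu$ is not SRB, there are $k\ge1$, $\beta>0$, and a thin set $\Sigma\subset\{\lambda_k>\beta,\ \lambda_{k+1}\le0\}$ with $\mu(\Sigma)>0$.

Fix an integer $M$ and put $T=M\ell$. Lift a rollout from $q_\varepsilon$ using an independent, uniformly random $k$-plane. Let $\widehat\nu_\varepsilon$ be its normalized occupation measure on $[0,T]$, with state marginal $\nu_\varepsilon$.

For $j\le n=\lceil T/h\rceil$, we have $\mathrm{TV}(K_\varepsilon^jq_\varepsilon,q_\varepsilon)\le n\mathcal R_\varepsilon(q_\varepsilon)\to0$. For bounded continuous $\phi$, it follows that
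$$\mathbb E\int_{S_j}^{S_{j+1}}\phi(x(t))\,dt\to h\int\phi\,d\mu$$
uniformly over $j<n$. Since $\mathbb E|S_n-T|=o(T)$, we obtain $\mathbb E\nu_\varepsilon\to\mu$. Along a subsequence, the occupation measure and the finite-time exponents therefore converge jointly in law to a pair $(\widehat\nu_0,\chi)$. The random measure $\widehat\nu_0$ is almost surely invariant, and its state marginal satisfies $\mathbb E\nu_0=\mu$. Almost surely,
$$\sum_{i\le j}\chi_i\le\int\sum_{i\le j}\lambda_i\,d\nu_0\quad(1\le j\le d),\qquad\sum_{i\le k}\chi_i=\int\operatorname{tr}(P_VDF(x))\,d\widehat\nu_0.\tag{17}$$
For the inequality, submultiplicativity over blocks of length $L$ bounds the left side by $\int L^{-1}\log\|\wedge^jD\Phi^L\|\,d\nu_0$, and we let $L\to\infty$. For the equality, Liouville's formula expresses the logarithmic volume growth of the plane as the time integral of the trace. For a uniformly random plane, this growth differs from $\log(\sigma_1\cdots\sigma_k)$ by a tight random variable.

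The inequalities in (17) imply $\sum_{i\le j}\chi_i^+\le\int\sum_{i\le j}\lambda_i^+\,d\nu_0$ for every $j$. By (4), the two sides have equal expectations. Hence $\chi_i^+=\int\lambda_i^+\,d\nu_0$ almost surely for every $i$.

On the event $\{\chi_k\le0\}$, this gives $\nu_0(\Sigma)=0$. On $\{\chi_k>0\}$, the equality in (17) says that the sum of the exponents on $V$ has mean $\int\sum_{i\le k}\lambda_i^+\,d\nu_0$. That sum is at most $\sum_{i\le k}\lambda_i$ almost everywhere. Thus, on this event, $\widehat\nu_0$ is aligned and $\lambda_k\ge0$ almost everywhere.

**Part 3: Thin sets have no mass.** Let $f:\mathbb R\to[0,1]$ be continuous and vanish on $(-\infty,0]$. The measure $\widehat\nu=\mathbb E[f(\chi_k)\widehat\nu_0]$ is invariant and aligned, with $\lambda_k\ge0$ almost everywhere. Take the sets $\widehat Z_L$ from (16).

Apply (14) from the first jump onward, which changes each integral by $O(1)$. Multiply by $f(\chi_k)/T$, take expectations, and pass to the limit. Since $O$ is open and $g_L^-$ is bounded and continuous,
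$$\beta\,\widehat\nu(\widehat Z_L)\le\frac1M+\int g_L^-\,d\widehat\nu+\beta\zeta.$$
Let $\zeta\to0$ and then $L\to\infty$. By (15) and (16), $\beta\,\mathbb E[f(\chi_k)\nu_0(\Sigma)]\le1/M$. Letting $f$ increase to $\mathbf 1_{(0,\infty)}$ gives $\beta\mu(\Sigma)\le1/M$. Since $M$ is arbitrary, this contradicts $\mu(\Sigma)>0$. □

## D PROOF OF THEOREM 2

The next lemma is the converse of Lemma C.1. It turns a short lifetime into a large loss, with the same constants.

**Lemma D.1.** *Let $(Y_j)$ be a Markov chain with kernel $K$ and $Y_0\sim q$. Fix a measurable set $U$ and $\delta\in(0,1)$. Let $\mathcal B$ be the event that at most $\delta n$ of $Y_1,\dots,Y_n$ lie outside $U$, and put $r=q(U^c)/\delta+\mathbb P(\mathcal B)$. For every $\omega\in(0,\pi)$,*
$$n\,\mathrm{TV}(Kq,q)\ge1-r,\qquad n^2\,\mathrm{KL}(Kq\|q)\ge2\omega^2-C_\omega\Big(r+\frac1{n\delta^2}\Big).$$

*Proof.* Put $\phi=1-\delta^{-1}\mathbf 1_{U^c}$ and define
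$$\Gamma=\max_{0\le m\le n}\sum_{j=0}^{m-1}\phi(Y_j),\qquad\Gamma'=\max_{0\le m\le n}\sum_{j=1}^m\phi(Y_j).$$
Both lie in $[0,n]$. They are the same function of a chain started from $q$ and from $Kq$, respectively.

Clearly $\Gamma\le1+\Gamma'$. If the maximum defining $\Gamma'$ is attained at some $m<n$, then $\Gamma\ge\phi(Y_0)+\Gamma'$. Otherwise $\mathcal B$ occurs and $\Gamma\ge\phi(Y_0)+\Gamma'-1$. Thus
$$1-\delta^{-1}\mathbf 1_{U^c}(Y_0)-\mathbf 1_{\mathcal B}\le\Gamma-\Gamma'\le1.\tag{18}$$
Taking expectations gives $1-r\le\mathbb E\Gamma-\mathbb E\Gamma'\le n\,\mathrm{TV}(Kq,q)$.

For the second bound, set $G(t)=2\omega\tan(\omega(t-\frac12))$. This function is smooth and increasing on $[0,1]$, and $G'-G^2/2=2\omega^2$. Use data processing, the Donsker–Varadhan inequality with test function $-G(\cdot/n)/n$, and $\log u\le u-1$. They give
$$n^2\,\mathrm{KL}(Kq\|q)\ge n\,\mathbb E\big[G(\Gamma/n)-G(\Gamma'/n)\big]-\tfrac12\mathbb E\,G(\Gamma/n)^2-C_\omega/n.$$
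By Taylor's theorem and (18), the first term on the right is at least $\mathbb E\,G'(\Gamma/n)-C_\omega(r+1/(n\delta^2))$. The differential equation for $G$ completes the proof. □

*Proof of Theorem 2.* **Part 1: Upper bounds.** Choose $\beta\in(\lambda_*,\lambda_{k_0})$ and $\eta\in(0,1/2)$, and put $n=\lfloor(1-2\eta)\ell/(\beta h)\rfloor$. Start the lifted chain $Y_j=(X_j,V_j)$ from $\mu$ and an independent uniform $k_*$-plane.

By the law of large numbers, $S_n$ lies within the horizon of Proposition 3, applied with $k=k_0$, with probability tending to one. The random plane is almost surely transverse to the slow subspace at the initial point of the true trajectory. Proposition 3 and Lemma A.1 therefore show that the law of $Y_j$ tends to $\widehat\mu$, uniformly over $\sqrt\ell\le j\le n$.

Both mixtures in Lemma C.1 thus converge to $\widehat\mu$. Letting $\eta\to0$ and $\beta\downarrow\lambda_*$ sufficiently slowly, we obtain two families of lifted samplers with, respectively,
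$$\limsup\ell^2\mathcal L_\varepsilon\le2\pi^2h^2\lambda_*^2,\qquad\limsup\ell\,\mathcal R_\varepsilon\le h\lambda_*.$$
These are the constants in (6). By data processing, the state marginals satisfy the same bounds. This proves (c) and the upper bounds in (a) and (b).

**Part 2: Lower bounds for lifted samplers.** Let $q_\varepsilon\to\widehat\mu$. Take $\eta$, $T$, $\delta$, $\delta'$, and $O$ as in Proposition 4. Put $\delta_1=\delta/8$ and $n=\lceil(1+2\eta)\ell/(\lambda_*h)\rceil$, and define
$$U=\Big\{y:\int_0^{\Delta T}\mathbf 1\{\widehat\Phi^s(y)\notin O\}\,ds<\delta_1\Delta T\Big\}.$$
The integral is upper semicontinuous in $y$, so $U$ is open. Invariance and Markov's inequality give $\limsup q_\varepsilon(U^c)\le\widehat\mu(U^c)\le\delta'/\delta_1$.

Suppose that at most $\delta_1n$ of $Y_1,\dots,Y_n$ lie outside $U$. During $[S_1,S_{n+1}]$, the rollout then spends time at most $2\delta_1n\Delta T\le\delta T$ outside $O$. This interval has length at least $T$ with probability tending to one. By Proposition 4, the supposed event has probability at most $\delta'+o(1)$.

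Lemma D.1 now applies with parameter $\delta_1$ and $r\le\delta'/\delta_1^2+\delta'+o(1)$. Let $\varepsilon\to0$, $\delta'\to0$, $\omega\to\pi$, and $\eta\to0$, in this order. This proves the lower bounds in (a).

**Part 3: Lower bounds under domination.** Domination implies that $E=E^{k_*}$ almost everywhere. By the invariant cone criterion, it also implies that the graph of $E$ over the attractor is an attractor of the lifted flow. Perturbed lifted trajectories that start sufficiently near this graph therefore stay in any prescribed neighborhood of it when $\kappa$ is small.

Extend $E$ continuously to a neighborhood of the attractor. Given state samplers $q_\varepsilon\to\mu$, attach the plane $V_0=E(X_0)$, choosing it arbitrarily outside that neighborhood. Then $\max_{j\le n}\operatorname{dist}(V_j,E(X_j))\to0$ in probability.

Let $U'=\{x:\operatorname{dist}((x,E(x)),U^c)>a\}$. This set is open, and $\mu(U')\to\widehat\mu(U)$ as $a\downarrow0$. For fixed $a>0$, with probability tending to one, $X_j\in U'$ implies $Y_j\in U$ for all $j\le n$. The probability estimate in Part 2 holds for any initial law, so it transfers to the state chain and $U'$. Applying Lemma D.1 to that chain proves (b). □

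## E PROOFS OF THE COROLLARIES

*Proof of Corollary 5.* Let $E^u$ be the strong unstable bundle, of dimension $k$, and extend it continuously near $\mathcal A$. It is uniformly expanded and dominates its invariant complement. Hence there are $L$ and $\beta>0$ such that $g_L>2\beta$ near its graph over $\mathcal A$. Choose $C>2/(\beta h)$ and put $n=\lceil C\ell\rceil$. Pinsker's inequality and contraction of total variation give
$$\mathrm{TV}(q^N,K_\varepsilon^nq^{N-n})\le n\sup_j\mathrm{TV}(K_\varepsilon q^j,q^{j+1})\to0.$$
It suffices to identify every limit $\nu$ of the laws of $X_n$ for chains started in $Q$. Any such limit is carried by $\mathcal A$.

For each fixed $m$, taking a limit of the laws of $X_{n-m}$ shows that $\nu=K_0^m\nu_m$ for some law $\nu_m$. Thus $\mathrm{TV}(\Phi^t_\sharp\nu,\nu)$ is at most the total variation distance between the laws of $S_m+t$ and $S_m$. This distance tends to zero as $m\to\infty$, so $\nu$ is invariant.

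Attach the plane $E^u$ at step $\lfloor n/2\rfloor$ and restart the clock at the next jump. As in Part 3 of Appendix D, the lifted rollout stays near the graph of $E^u$ with probability tending to one. By (10) and the choice of $C$, step $n$ then occurs at a full time. For any compact thin set $Z\subset\mathcal A$, the graph of $E^u$ over $Z$ is admissible. Lemma B.2 gives $\nu(Z)=0$. Hence $\nu$ is SRB, and $\nu=\mu_{\rm phys}$.

For sharpness, take a periodic orbit in $\mathcal A$, with invariant measure $\mu_{\rm per}$. Mix the samplers for $\mu_{\rm per}$ from Theorem 2(c) and for $\mu_{\rm phys}$ from Theorem 1, with weights $a$ and $1-a$. By joint convexity of relative entropy, the mixture has loss at most $(O(a)+o(1))/\ell^2$. Use it as $q^j$ for every $j$. For small $a>0$, the errors are below $c/\ell^2$, but the limit is $a\mu_{\rm per}+(1-a)\mu_{\rm phys}$. □

*Proof of Corollary 6.* Write $\mathcal N_\sigma=\mathcal N(0,\sigma^2I)$ and $I(\sigma)=\mathrm{KL}\big((K_\varepsilon q)*\mathcal N_\sigma\,\|\,q*\mathcal N_\sigma\big)$. Substituting $\sigma=(1-\tau)/\tau$ in (1) and applying Tonelli's theorem gives
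$$\mathcal L_\varepsilon^{\rm unif}(q)=\int_0^\infty I(\sigma)\,d\sigma.\tag{19}$$
For invariant $\mu$, take $q=\mu*\mathcal N_\varepsilon$. Then $W_2(K_0q,\mu)\le C\varepsilon$, where $W_2$ is the Wasserstein distance. Convexity of relative entropy under an optimal coupling gives $I(\sigma)\le C^2\varepsilon^2/(2(\varepsilon^2+\sigma^2))$. The integral in (19) is therefore $O(\varepsilon)$.

Now suppose that $\mathcal L_\varepsilon^{\rm unif}(q_\varepsilon)\le a\varepsilon/\ell^3$, where $0<a=a_\varepsilon\to0$. Put $\sigma=\sqrt a\,\varepsilon/\ell$ and $q_\varepsilon'=q_\varepsilon*\mathcal N_\sigma$. Since $I$ is nonincreasing, (19) gives $I(\sigma)\le\sqrt a/\ell^2$.

The laws $K_\varepsilon q_\varepsilon$, $(K_\varepsilon q_\varepsilon)*\mathcal N_\sigma$, and $K_\varepsilon q_\varepsilon'$ are convolutions with $\mathcal N_\varepsilon$ of laws at Wasserstein distance $O(\sigma)$ from one another. Their mutual total variation distances are thus $O(\sigma/\varepsilon)=o(1/\ell)$. With Pinsker's inequality, this gives $\ell\,\mathcal R_\varepsilon(q_\varepsilon')\to0$.

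It also lets us couple rollouts from $q_\varepsilon$ and $q_\varepsilon'$ to agree from their first jumps onward, with probability tending to one. The initial segments change the finite-time exponents by $O(1/\ell)$. Hence $q_\varepsilon'\to\mu$ satisfies (4), and Theorem 1 applies. □
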